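# Exact rates of Tikhonov regularization for analytic complementarity problems at almost every reference point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine convergence rates of a Tikhonov method for solvable general nonlinear complementarity problems. If the data are real analytic, then for almost every reference point $x^*$ the regularized solutions $x_\alpha$ either equal the solution $\tilde x$ nearest to $x^*$ for all small $\alpha$, or satisfy $x_\alpha=\tilde x+\alpha^qv+o(\alpha^q)$ with $v\ne0$ and $0<q\le1$. In the second case $\alpha^q$ is also the order of their distance from the solution set. No source condition, constraint qualification or second-order condition is assumed. The same holds for $C^k$ data, $k\ge5$, whenever that distance is $O(\alpha^\theta)$ with $\theta>2/(k-2)$. For $C^5$ data and almost every $x^*$, a source condition alone gives the rate $O(\alpha)$ in place of the known $O(\sqrt\alpha)$. The exceptional null set cannot be dropped in general. For affine data we find the exact order for every $x^*$.

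## 1. Introduction

Given continuous maps $g,h:\mathbb R^n\to\mathbb R^m$, the general nonlinear complementarity problem asks for a point $x$ with
$$g(x)\le0,\qquad h(x)\le0,\qquad\langle g(x),h(x)\rangle=0.\tag{1.1}$$
We assume throughout that its solution set $S$ is nonempty. The classical problem is the case $m=n$, $g(x)=-x$. Its usual regularization perturbs $h$ by a multiple of the identity and relies on monotonicity or $P_0$ properties; see [9], [18].

The method of [1] needs no such property. Put
$$N=2m,\quad c=(g,h),\quad f_i=g_ih_i,\quad F=(f_1,\dots,f_m),\quad\varphi_j=\max\{0,c_j\},\quad\varphi=\sum_{j=1}^N\varphi_j.$$
Fix $0\le\mu_1\le\dots\le\mu_N<1$ and a reference point $x^*$. A regularized solution $x_\alpha$ is any global minimizer of
$$\|F(x)\|^2+\sum_{j=1}^N\alpha^{\mu_j}\varphi_j(x)+\alpha\|x-x^*\|^2,\qquad0<\alpha<1.\tag{1.2}$$
As $\alpha\to0$, the points $x_\alpha$ cluster at points of $S$ nearest to $x^*$, the $x^*$-minimal norm solutions ($x^*$-MNS). Theorem 2.2 of [1] gives $\|x_\alpha-\tilde x\|=O(\sqrt\alpha)$ for the limit $\tilde x$, provided that $F$ is differentiable and
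$$\|F'(x)-F'(\tilde x)\|\le L_0\|x-\tilde x\|\ \text{ near }\tilde x,\qquad\tilde x-x^*=F'(\tilde x)^*\omega,\qquad L_0\|\omega\|<1.\tag{1.3}$$
Stability and convergence of a related method for programs with complementarity constraints are studied in [5].

Conditions (1.3) go back to Engl, Kunisch and Neubauer [8], and Neubauer [15] obtained higher rates for unconstrained equations under stronger source conditions. Later work replaced (1.3) by a variational inequality [11], or by a source condition with multipliers together with a second-order condition [12]. With exact data, both give $O(\sqrt\alpha)$.

One can also view (1.2) as a penalty method. Linear estimates for quadratic penalties are known under constraint qualifications and second-order sufficiency, from Polyak [16] to Izmailov and Solodov [13]; see also [3]. The Mangasarian–Fromovitz condition, however, fails for the system $F=0$, $c\le0$ at every solution. An error bound estimates $\operatorname{dist}(x_\alpha,S)$ without such a condition, but passing to $\|x_\alpha-\tilde x\|$ by quadratic growth costs a square root.

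In this paper we show that, for sufficiently smooth data, this loss occurs only for a null set of reference points. The data $g,h$ are never perturbed and may be degenerate.

* The main result, Theorem 2.2, concerns $C^k$ data, $k\ge5$, and almost every $x^*$. If $\operatorname{dist}(x_\alpha,S)=O(\alpha^\theta)$ with $\theta>2/(k-2)$, then $\|x_\alpha-\tilde x\|$ has the same order as $\operatorname{dist}(x_\alpha,S)$, and the error either vanishes for small $\alpha$ or has an exact leading term. For analytic data the hypothesis is automatic.
* For $C^5$ data and almost every $x^*$, a source condition weaker than that in (1.3) gives $O(\alpha)$, with no smallness assumption. If $\mu_1>0$, it is also necessary for this rate (Corollary 2.1). For $C^{1,1}$ data it gives $O(\alpha^{(1+\mu_1)/2})$ for almost every $x^*$ (Theorem 2.1), and this exponent is optimal.
* For affine data and every $x^*$, the error along a convergent sequence of regularized solutions is eventually zero, of exact order $\alpha$, or of exact order $\alpha^{1/3}$ (Theorem 2.3).

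For nonlinear data the words "almost every" cannot be removed. Remark 2.1 gives a quadratic problem satisfying (1.3) in which the error has exact order $\sqrt\alpha$.

We borrow two known tools. One is Asplund's use of Alexandrov's theorem to differentiate the metric projection [2]. The other is the uniform asymptotics of definable families [14], [6]. The closest work in spirit is that of Drusvyatskiy, Ioffe and Lewis [7], who obtain quadratic growth and active manifolds for generic linear perturbations of semialgebraic problems. Here the object is the regularization path, and the data need not be semialgebraic or definable: only their Taylor polynomials are treated by tame geometry.

## 2. Main results

The letters $C,\epsilon$ denote positive constants that do not depend on $\alpha$ or on the choice of $x_\alpha$. Estimates are meant for small $\alpha$, and $a\asymp b$ means $\epsilon b\le a\le Cb$. The class $C^{1,1}$ consists of maps with locally Lipschitz derivative.

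We write $p$ for the reference point, since it will vary, and put
$$P_\alpha=\alpha^{-1}\|F\|^2+\sum_j\alpha^{\mu_j-1}\varphi_j,\qquad\Delta(p,\alpha)=\operatorname{dist}(p,S)^2-\min_x\{P_\alpha(x)+\|x-p\|^2\}.$$
Let $\tilde x$ be a $p$-MNS, $\nu=p-\tilde x$ and $w=x_\alpha-\tilde x$. Then
$$\Delta(p,\alpha)=\max_d\{2\langle\nu,d\rangle-\|d\|^2-P_\alpha(\tilde x+d)\}\ge0,\tag{2.1}$$
and the maximum is attained at $d=w$. Since $\|x_\alpha-p\|\le\|\nu\|\le\|x_\alpha-p\|+\operatorname{dist}(x_\alpha,S)$,
$$\Delta(p,\alpha)+P_\alpha(x_\alpha)=\|\nu\|^2-\|x_\alpha-p\|^2\le2\|\nu\|\operatorname{dist}(x_\alpha,S)\le2\|\nu\|\|w\|.\tag{2.2}$$
In particular $x_\alpha$ and $P_\alpha(x_\alpha)$ are bounded. Hence every cluster point of $x_\alpha$ is a $p$-MNS, and $w\to0$ if the $p$-MNS is unique.

For each $p$ choose a $p$-MNS $\pi(p)$. The function
$$u(p)=\max_{y\in S}\{\langle p,y\rangle-\tfrac12\|y\|^2\}=\tfrac12\big(\|p\|^2-\operatorname{dist}(p,S)^2\big)$$
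is finite and convex, and every $p$-MNS is a subgradient of $u$ at $p$. By the theorems of Alexandrov and Mignot [17, Chapter 13], for almost every $p$ the subgradient is unique and there is a symmetric matrix $D$ such that $\partial u(p+e)$ lies within distance $o(\|e\|)$ of $\pi(p)+De$. Call such $p$ *regular*. At a regular point the MNS $\tilde x=\pi(p)$ is unique, and $\pi$ is differentiable with derivative $D$.

Let $p$ be regular. As $\pi$ grows at most linearly, there is $K\ge1$ with $\|\pi(p+e)-\tilde x\|\le\frac K2\|e\|$ for all $e$. Therefore
$$u(p+e)-u(p)\le\langle\pi(p+e),e\rangle\le\langle\tilde x,e\rangle+\tfrac K2\|e\|^2.$$
It follows that, for all $x$ and $e$,
$$\operatorname{dist}(p+e,S)^2-\|x-p-e\|^2\ge\|\nu\|^2-\|x-p\|^2+2\langle x-\tilde x,e\rangle-K\|e\|^2.$$
Taking $x=x_\alpha$ and subtracting $P_\alpha(x_\alpha)$ gives
$$2\langle w,e\rangle\le\Delta(p+e,\alpha)-\Delta(p,\alpha)+K\|e\|^2.\tag{2.3}$$
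Taking $x=y\in S$ and $e=(y-\tilde x)/K$ gives
$$2\langle\nu,y-\tilde x\rangle\le(1-1/K)\|y-\tilde x\|^2\qquad(y\in S).\tag{2.4}$$

Call a point $p\in A\subset\mathbb R^n$ *thick* in $A$ if $\operatorname{dist}(p+e,A)=o(\|e\|)$ as $e\to0$. Almost every point of an arbitrary set $A$ is thick, by Lebesgue's density theorem applied to the closure of $A$.

"Definable" refers to the real field with all power functions $t\mapsto t^r$, which is o-minimal and polynomially bounded [14]. Besides $C^1$ cell decomposition and dimension theory, we use the following result [14], [6, Section 5].

**(UA)** If $\Phi(z,\alpha)$ is definable, there is a finite set of real exponents with this property: for each $z$, either $\Phi(z,\alpha)=0$ for small $\alpha>0$, or $\Phi(z,\alpha)\sim a(z)\alpha^q$ with $a(z)\ne0$ and $q$ in that set. For semialgebraic $\Phi$ the exponents are rational.

**Lemma 2.1.** *Let $\Phi:\mathbb R^M\times(0,1)\to\mathbb R$ be definable. Then $\mathbb R^M$ is a finite union of sets $Z$ such that each $z\in Z$ has one of the following properties, as $(z',\alpha)\to(z,0)$ with $z'\in Z$:*

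*(a) $\Phi(z',\alpha)=0$ eventually;*

*(b) there are $q\in\mathbb R$, $a\ne0$ and $b\in\mathbb R^M$ such that $\Phi(z,\alpha)\sim a\alpha^q$ and*
$$\Phi(z',\alpha)-\Phi(z,\alpha)=\alpha^q\big(\langle b,z'-z\rangle+o(\|z'-z\|)\big).$$

*Proof.* We decompose every definable subset of $\mathbb R^M$ in this way, by induction on its dimension $l$. The case $l=0$ is (UA). A coordinate projection maps a cell of dimension $l$ bijectively onto an open set $U\subset\mathbb R^l$, so we may regard $\Phi$ as a function on $U\times(0,1)$.

Say that a statement holds *generically* if it holds after removing from $U$ a definable set of dimension less than $l$ and splitting the rest into finitely many open definable sets. By induction and the mean value theorem, it suffices to prove the following: generically, and locally in $z$, either $\Phi(\cdot,\alpha)=0$ for small $\alpha$, or $\alpha^{-q}\Phi(\cdot,\alpha)$ converges in $C^1$ to a function without zeros.

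First, if a definable family $\psi(z,\alpha)$ converges pointwise to $\psi_0(z)$, then generically it converges locally uniformly. Indeed, for each $\epsilon>0$ the definable sets
$$\{z:|\psi(z,\alpha)-\psi_0(z)|\le\epsilon\text{ for all }\alpha<1/i\},\qquad i=1,2,\dots,$$
cover $U$. A definable set without interior is nowhere dense, so by Baire's theorem their interiors have dense union. Intersect these unions over $\epsilon=1,\frac12,\frac13,\dots$. By Baire's theorem again, the points $z$ at which $\psi(z',\alpha)-\psi_0(z')\to0$ as $(z',\alpha)\to(z,0)$ form a dense set. This set is definable, so the complement of its interior has dimension less than $l$. On its interior the convergence is locally uniform.

Applied to indicator functions, this shows that a definable property which holds at each $z$ for small $\alpha$ holds generically for all $(z',\alpha)$ near $(z,0)$.

The set where $\Phi$ is not $C^1$ has dimension at most $l$, so its fibre over a generic $z$ is finite. Thus generically $\Phi$ is $C^1$ near $(z,0)$. By (UA), generically either $\Phi$ vanishes near $(z,0)$, or $\Psi=\alpha^{-q}\Phi$ converges locally uniformly to a continuous function without zeros. The same alternative holds for each $\partial\Psi/\partial z_i$, with some exponent $q'$. If $q'<0$, integration along a short segment parallel to the $i$th axis would make $\Psi$ unbounded. Hence $q'\ge0$, and all partial derivatives of $\Psi$ in $z$ converge locally uniformly. ∎

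For differentiable data let $I=\{j:c_j(\tilde x)=0\}$, and consider the source condition
$$\nu=F'(\tilde x)^*\omega+\sum_{j\in I}\lambda_j\nabla c_j(\tilde x),\qquad\lambda_j\ge0.\tag{2.5}$$
The source condition in (1.3) is the case $\lambda=0$, up to the sign of $\omega$. Let $\ell$ be the least value of $\|\omega\|$ in (2.5), with $\ell=\infty$ if (2.5) has no solution.

Put $\Omega=\{c\le0\}$. Define $\beta=1$ if $\operatorname{dist}(x,\Omega)\le C\varphi(x)$ near $\tilde x$, and $\beta=\mu_1$ otherwise. Finally, put $\kappa=\max\{1/3,\,1-\beta\}$.

**Lemma 2.2.** *Let $g,h\in C^{1,1}$, let $p$ be arbitrary, and let $\tilde x$ be any $p$-MNS. If $0<\ell<\infty$, then*
$$\Delta(p,\alpha)\ge\max\{\epsilon\alpha,\ \ell^2\alpha-C\alpha^{1+\beta}\}.$$
*If $\ell=\infty$, then $\Delta(p,\alpha)\ge\epsilon\alpha^\kappa$.*

*Proof.* Let $v$ satisfy $\langle\nabla c_j(\tilde x),v\rangle\le0$ for $j\in I$. Then $\varphi(\tilde x+tv)=O(t^2)$ as $t\downarrow0$. In (2.1) use $d=tv$ if $\beta=\mu_1$. If $\beta=1$, use instead some $d=tv+O(t^2)$ with $\tilde x+d\in\Omega$. In both cases
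$$\Delta(p,\alpha)\ge2t\langle\nu,v\rangle-\alpha^{-1}\big(t\|F'(\tilde x)v\|+Ct^2\big)^2-C\alpha^{\beta-1}t^2.$$

Let $0<\ell<\infty$. The multiplier rule for minimizing $\frac12\|\omega\|^2$ under the linear constraints (2.5) provides such a $v$ with $F'(\tilde x)v=\omega$ and $\lambda_j\langle\nabla c_j(\tilde x),v\rangle=0$. Thus $\langle\nu,v\rangle=\ell^2$. For $t=\tau\alpha$ with $0<\tau\le1$ we get
$$\Delta(p,\alpha)\ge(2\tau-\tau^2)\ell^2\alpha-C\tau^2\alpha^{1+\beta}.$$
Take first a small fixed $\tau$, and then $\tau=1$.

If $\ell=\infty$, Farkas' lemma provides such a $v$ with $F'(\tilde x)v=0$ and $\langle\nu,v\rangle>0$. Take $t=\tau\alpha^\kappa$ with a small fixed $\tau$. ∎

**Theorem 2.1.** *Let $g,h\in C^{1,1}$. For almost every $x^*$, the $x^*$-MNS $\tilde x$ is unique and the following statements hold.*

*(a) If $\ell=0$, then $x_\alpha=\tilde x$ for all small $\alpha$.*

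*(b) If $0<\ell<\infty$, then $\Delta(x^*,\alpha)\asymp\alpha$ and $\epsilon\alpha\le\|x_\alpha-\tilde x\|\le C\alpha^{(1+\beta)/2}$.*

*(c) If $\ell=\infty$, then $\|x_\alpha-\tilde x\|\ge\epsilon\alpha^\kappa$.*

*Proof.* The lower bounds follow from Lemma 2.2 and (2.2). Write $\ell(p)$ for the value of $\ell$ at $\pi(p)$. If it is finite, then (2.5) and Taylor's formula give an integer $L$ such that
$$\langle p-\pi(p),x-\pi(p)\rangle\le\ell(p)\|F(x)\|+L\varphi(x)+L\|x-\pi(p)\|^2\quad\text{for }\|x-\pi(p)\|\le1/L.\tag{2.6}$$

The number $\ell(p)$ is a semialgebraic function of $z(p)=(c(\pi(p)),c'(\pi(p)),p-\pi(p))$. Redefine this function as zero where it is infinite, and apply Lemma 2.1 to it as a family independent of $\alpha$. For given $L$ and $Z$, let $A$ be the set of regular $p$ that satisfy $\ell(p)<\infty$, (2.6) and $z(p)\in Z$. There are countably many such sets, so it suffices to treat a thick point $p$ of one of them. Since $z(p')-z(p)=O(\|p'-p\|)$, the lemma gives
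$$\ell(p')\le\ell(p)+C\|p'-p\|\quad\text{for }p'\in A\text{ near }p.$$

We now remove the large quadratic term from (2.6). Let $x=\tilde x+d$ with $d$ small, and split $d=d_1+d_2$ orthogonally, with $d_1\in\operatorname{ran}D$ and $d_2\in\ker D$. Write $d_1=De_1$ with $e_1\in\operatorname{ran}D$, so that $\|e_1\|\le C\|d\|$. By thickness there is $p'\in A$ with $p'=p+e_1+Ld_2+o(\|d\|)$. For $y=\pi(p')$ we have, up to errors $o(\|d\|)$,
$$y-\tilde x=d_1,\qquad x-y=d_2,\qquad p'-y=\nu+(e_1-d_1)+Ld_2.$$
Since $e_1-d_1\perp d_2$,
$$\langle p'-y,x-y\rangle=\langle\nu,x-y\rangle+L\|d_2\|^2+o(\|d\|^2).$$
Insert this into (2.6) at $p'$. The terms $L\|d_2\|^2$ cancel, and
$$\langle\nu,x-y\rangle\le\ell(p')\|F(x)\|+L\varphi(x)+o(\|d\|^2).$$
Add (2.4) to twice this inequality, and use $\|d_1\|\le\|d\|$. With $\gamma=1/(2K)$ and $\ell=\ell(p)$, we obtain for all small $d$
$$2\langle\nu,d\rangle\le2(\ell+C\|d\|)\|F(\tilde x+d)\|+2L\varphi(\tilde x+d)+(1-\gamma)\|d\|^2.\tag{2.7}$$

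Take $d=w$ in (2.7) and use (2.1). For small $\alpha$ we have $2L\le\alpha^{\mu_j-1}$ for all $j$, so
$$\Delta(p,\alpha)+\gamma\|w\|^2\le2(\ell+C\|w\|)\|F(x_\alpha)\|-\alpha^{-1}\|F(x_\alpha)\|^2\le\alpha(\ell+C\|w\|)^2.$$
If $\ell=0$, this forces $w=0$ for small $\alpha$. Otherwise Young's inequality gives
$$\Delta(p,\alpha)+\tfrac\gamma2\|w\|^2\le\ell^2\alpha+C\alpha^2.$$
Thus $\Delta(p,\alpha)=O(\alpha)$, and Lemma 2.2 yields $\|w\|^2\le C\alpha^{1+\beta}$. ∎

We come to the main result, in which no source condition appears.

**Theorem 2.2.** *Let $g,h\in C^k$, $k\ge5$. For almost every $x^*$, the $x^*$-MNS $\tilde x$ is unique and the following holds. Suppose that, for some $\theta>2/(k-2)$,*
$$\operatorname{dist}(x_\alpha,S)=O(\alpha^\theta),\quad\text{or merely}\quad\Delta(x^*,\alpha)=O(\alpha^\theta).$$
*Then either $x_\alpha=\tilde x$ for all small $\alpha$, or there are $q\in[\theta,1]$ and $v\ne0$, independent of the choice of minimizers, such that*
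$$x_\alpha=\tilde x+\alpha^qv+o(\alpha^q),\qquad\|x_\alpha-\tilde x\|\asymp\operatorname{dist}(x_\alpha,S)\asymp\Delta(x^*,\alpha)\asymp\alpha^q.\tag{2.8}$$
*If all $\mu_j$ are rational, so is $q$. For $C^\infty$ data every $\theta>0$ is allowed.*

*Proof.* By (2.2), the first hypothesis implies the second. Let $R(s)$ be the set of regular $p$ for which $\|x_\alpha-\pi(p)\|=O(\alpha^s)$, uniformly over all minimizers.

*Step 1. For fixed $s>0$, almost every $p$ with $\Delta(p,\alpha)=O(\alpha^{2s})$ lies in $R(s)$.*

For an integer $L\ge2$, let $A$ be the set of regular $p$ with $\Delta(p,\alpha)\le L\alpha^{2s}$ for all $\alpha\le1/L$. Let $p$ be thick in $A$. If $w\ne0$, choose $e=\alpha^s(w/\|w\|+o(1))$ with $p+e\in A$. Then (2.3) gives
$$(2-o(1))\alpha^s\|w\|\le(L+K+o(1))\alpha^{2s},$$
as required.

*Step 2. Fix a rational $s>1/(k-2)$ and put $s'=(ks-1)/2>s$. For almost every $p\in R(s)$, either $p\in R(s')$ or (2.8) holds for some $q>0$ and $v\ne0$.*

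Let $J(y)$ be the Taylor polynomial of $d\mapsto c(y+d)$ of degree $k-1$, identified with its vector of coefficients. The map $J$ is $C^1$. Hence
$$z(p)=\big(J(\pi(p)),\ p-\pi(p)\big)$$
is differentiable at every regular point.

For a polynomial map $T:\mathbb R^n\to\mathbb R^N$ of degree at most $k-1$, let $P^T_\alpha$ be formed from $T$ as $P_\alpha$ is formed from $c$. For an integer $L\ge2$ put
$$\Phi(T,\nu,\alpha)=\max_{\|d\|\le L\alpha^s}\{2\langle\nu,d\rangle-\|d\|^2-P^T_\alpha(d)\}.$$
This function is definable, and it is semialgebraic if the $\mu_j$ are rational. Apply Lemma 2.1 to it, with parameter $(T,\nu)$.

For given $L$ and $Z$, let $A$ consist of the regular $p$ such that $\|p\|\le L$, $z(p)\in Z$, and $\|x_\alpha-\pi(p)\|\le L\alpha^s$ for all $\alpha\le1/L$ and all minimizers. These countably many sets cover $R(s)$.

For $p\in A$ and $\alpha\le1/L$, the maximum in (2.1) may be restricted to $\|d\|\le L\alpha^s$. On bounded sets, $\alpha P_\alpha$ is a Lipschitz function of the value of $c$, uniformly in $\alpha$. Taylor's formula therefore gives
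$$|\Delta(p,\alpha)-\Phi(z(p),\alpha)|\le C\alpha^{ks-1}=C\alpha^{2s'}\qquad(p\in A,\ \alpha\le1/L),\tag{2.9}$$
with $C$ independent of $p\in A$.

Let $p$ be thick in $A$, and suppose first that $z(p)$ has property (b) of Lemma 2.1. Since $0\le\Phi(z(p),\alpha)\le2L\|\nu\|\alpha^s$, we have $a>0$ and $q\ge s$. Put
$$v=\tfrac12z'(p)^*b,\qquad\hat w=w-\alpha^qv,\qquad t=\min\{q,s'\}.$$
Combining (2.3), (2.9) and property (b), we obtain
$$2\langle\hat w,e\rangle\le K\|e\|^2+\alpha^q\,o(\|e\|)+C\alpha^{2s'}\tag{2.10}$$
as $(e,\alpha)\to(0,0)$ with $p+e\in A$. If $z(p)$ has property (a), put $\hat w=w$ and $t=s'$. Then (2.10) holds without its middle term.

Fix $\tau>0$. If $\hat w\ne0$, choose $e=\tau\alpha^t(\hat w/\|\hat w\|+o(1))$ with $p+e\in A$. Dividing (2.10) by $\tau\alpha^{2t}$ gives
$$(2-o(1))\,\alpha^{-t}\|\hat w\|\le K\tau+C\tau^{-1}\alpha^{2(s'-t)}+o(1).$$
If $t=s'$, it follows that $w=O(\alpha^{s'})$, that is, $p\in R(s')$.

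If $t=q<s'$, let $\alpha\to0$ and then $\tau\to0$. This gives $w=\alpha^qv+o(\alpha^q)$. Moreover $\Delta(p,\alpha)\sim a\alpha^q$ by (2.9). Now (2.2) shows that $v\ne0$ and that all the quantities compared in (2.8) have order $\alpha^q$.

*Step 3.* Discard the null set of Theorem 2.1 and the null sets of Steps 1 and 2 for all admissible rational $s$. Let $x^*$ be a remaining point that satisfies the hypothesis. If $\ell=0$, Theorem 2.1(a) applies. Otherwise $\Delta(x^*,\alpha)\ge\epsilon\alpha$ by Lemma 2.2, so (2.2) shows that $x^*\notin R(s)$ for $s>1$.

Choose a rational $s_0$ with $1/(k-2)<s_0\le\theta/2$. By Step 1, $x^*\in R(s_0)$. The sequence $s_{i+1}=(ks_i-1)/2$ tends to infinity, so repeated use of Step 2 ends with (2.8). From $\epsilon\alpha\le\Delta(x^*,\alpha)\le C\alpha^\theta$ we get $\theta\le q\le1$. Rationality follows from (UA). For $C^\infty$ data, discard the null sets for all $k$. ∎

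**Corollary 2.1.** *The following statements hold for almost every $x^*$.*

*(a) If $g,h$ are real analytic, then either $x_\alpha=\tilde x$ for small $\alpha$, or (2.8) holds with $0<q\le1$ and $v\ne0$.*

*(b) If $g,h\in C^5$, then (2.5) implies $\|x_\alpha-\tilde x\|=O(\alpha)$, and (2.8) holds with $q=1$ unless $\ell=0$. Conversely, if $\beta>0$, the rate $O(\alpha)$ implies (2.5).*

*(c) Let $g,h\in C^k$, and suppose that near $\tilde x$*
$$\operatorname{dist}(x,S)\le C\big(\|F(x)\|^{\rho}+\varphi(x)^{\sigma}\big),\qquad\rho,\sigma\in(0,1].$$
*Put*
$$\theta=\min\Big\{\frac{\rho}{2-\rho},\ \frac{(1-\mu_N)\sigma}{1-\sigma}\Big\},$$
*omitting the second entry if $\sigma=1$. If $(k-2)\theta>2$, then $\|x_\alpha-\tilde x\|=O(\alpha^\theta)$.*

*Proof.* For (c), put $\delta=\operatorname{dist}(x_\alpha,S)$. By (2.2),
$$\|F(x_\alpha)\|^2\le C\alpha\delta,\qquad\varphi(x_\alpha)\le C\alpha^{1-\mu_N}\delta.$$
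Hence $\delta\le C(\alpha\delta)^{\rho/2}+C(\alpha^{1-\mu_N}\delta)^\sigma$. This gives $\delta=O(\alpha^\theta)$, and Theorem 2.2 applies.

For analytic data, $\|F\|+\varphi$ is continuous and subanalytic, with zero set $S$. The Łojasiewicz inequality [4, Section 6] then gives the error bound in (c) for some $\rho=\sigma>0$. Thus $\delta=O(\alpha^\theta)$ for some $\theta>0$, and (a) follows.

Part (b) follows from Theorem 2.1 and from Theorem 2.2 with $\theta=1$, since $\beta>0$ implies $\kappa<1$. ∎

The natural residual $r(x)=\max_i|\max\{g_i(x),h_i(x)\}|$ satisfies
$$r(x)\le\|F(x)\|^{1/2}+\varphi(x).\tag{2.11}$$
So for $C^9$ data and almost every $x^*$, the local error bound $\operatorname{dist}(x,S)\le Cr(x)$ gives the rate $O(\alpha^{1/3})$. For affine data no reference point has to be excluded.

**Theorem 2.3.** *Let $g,h$ be affine and let $x^*$ be arbitrary. Let $\alpha\to0$ along a sequence for which $x_\alpha\to\tilde x$. Then $x_\alpha=\tilde x$ eventually if $\ell=0$, and*
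$$\|x_\alpha-\tilde x\|\asymp\begin{cases}\alpha&\text{if }0<\ell<\infty,\\ \alpha^{1/3}&\text{if }\ell=\infty.\end{cases}$$

*Proof.* We use Hoffman's bound [10]: the distance to the solution set of a solvable linear system is at most the largest violation times a constant that depends only on the matrix. In particular $\beta=1$, and the lower bounds follow from Lemma 2.2 and (2.2).

Let $\ell<\infty$. If both $g_i$ and $h_i$ vanish at $\tilde x$, then $\nabla f_i(\tilde x)=0$. If only $g_i$ does, then
$$\langle\nabla f_i(\tilde x),d\rangle=h_i(\tilde x)g_i(\tilde x+d)=(1+O(\|d\|))f_i(\tilde x+d),$$
and the remaining case is symmetric. Hence $\|F'(\tilde x)d\|\le(1+C\|d\|)\|F(\tilde x+d)\|$ for small $d$. Also $\langle\nabla c_j,d\rangle\le\varphi_j(\tilde x+d)$ for $j\in I$. So (2.5) gives (2.7) with $\gamma=1$, and the last paragraph of the proof of Theorem 2.1 applies.

It remains to prove the bound $O(\alpha^{1/3})$. Write $x=x_\alpha$. Let $B$ contain all $j$ with $c_j(x)>0$ and, for each $i$, the index of a larger one of the numbers $g_i(x),h_i(x)$. For small $\alpha$ we have $B\subset I$, and $|c_j(x)|\le r(x)$ for $j\in B$. The linear system
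$$c_j(y)=0\quad(j\in B),\qquad c_j(x)\le c_j(y)\le0\quad(j\in I\setminus B)$$
is solved by $\tilde x$. Only finitely many matrices occur, so it has a solution $y$ with $\|x-y\|\le Cr(x)$.

As $y\to\tilde x$, the segment $[\tilde x,y]$ lies in $S$ for small $\alpha$. Thus $\operatorname{dist}(x,S)\le Cr(x)$. By (2.11) and the computation in Corollary 2.1(c), $\operatorname{dist}(x,S)=O(\alpha^{1/3})$. Then (2.2) and (2.11) give
$$P_\alpha(x)=O(\alpha^{1/3}),\qquad\|x-y\|=O(\alpha^{1/3}).$$

Put $d=y-\tilde x$ and $x'=x-d$. Since $\tilde x$ is the point of $[\tilde x,y]$ nearest to $x^*$, we have $\langle\nu,d\rangle\le0$. The values $c_j(x')$ are as follows:

* for $j\in B$, $c_j(x')=c_j(x)$;
* for $j\in I\setminus B$, $c_j(x')=c_j(x)-c_j(y)\in[c_j(x),0]$;
* for $j\notin I$, $c_j(x')=(1+O(\|d\|))c_j(x)<0$.

Therefore $\varphi_j(x')=\varphi_j(x)$ and $|f_i(x')|\le(1+C\|d\|)|f_i(x)|$. This gives $P_\alpha(x')\le P_\alpha(x)+C\alpha^{1/3}\|d\|$. By the minimality of $x$,
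$$C\alpha^{1/3}\|d\|\ge\|x-x^*\|^2-\|x'-x^*\|^2=\|d\|^2+2\langle x-y,d\rangle-2\langle\nu,d\rangle\ge\|d\|^2-2\|x-y\|\|d\|.$$
Hence $\|d\|=O(\alpha^{1/3})$, and $\|x-\tilde x\|\le\|x-y\|+\|d\|=O(\alpha^{1/3})$. ∎

**Remark 2.1.** The exceptional set is necessary for nonlinear data. Let
$$x=(\xi,\eta),\qquad g=(\eta-\xi^2,\,-\eta),\qquad h=(0,-1),\qquad x^*=(0,1).$$
Then $F=(0,\eta)$, $S=\{\eta=0\}$ and $\tilde x=0$, and (1.3) holds. Minimizers have $\eta\ge0$. Since $\alpha^{\mu_1-1}>1$, minimization in $\xi$ gives $\xi^2=\eta$, and then $\eta=\alpha/(2+2\alpha)$. So $\operatorname{dist}(x_\alpha,S)\asymp\alpha$, whereas $\|x_\alpha-\tilde x\|\asymp\sqrt\alpha$.

**Remark 2.2.** The exponent $\tau=(1+\mu_1)/2$ in Theorem 2.1(b) is optimal for $C^{1,1}$ data. Let $\chi\ge0$ be smooth, supported in $[1/8,8]$ and equal to $1$ on $[1/2,4]$. With $\alpha_i=100^{-i}$ and a small $\epsilon>0$, put
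$$\psi(\xi,\eta)=\epsilon\sum_{i\ge1}\alpha_i^2\,\chi(\eta/\alpha_i)\big(1+\cos(\xi/\alpha_i^\tau)\big),\qquad g=(\psi,-\eta),\qquad h=(0,-1).$$
The summands have disjoint supports and uniformly bounded second derivatives. So $\psi\in C^{1,1}$ and $|\partial_\eta\psi|\le C\epsilon|\eta|$.

Let $x^*=(\xi^*,\eta^*)$ with $1\le\eta^*\le2$. Then $\tilde x=(\xi^*,0)$ and $\ell=\eta^*$. As $\Delta>0$, a minimizer $(\xi,\eta)$ has $\eta>0$. Stationarity in $\eta$ gives $\eta/\alpha\in[1/2,4]$ for small $\alpha$. For $\alpha=\alpha_i$, stationarity in $\xi$ then reads
$$2(\xi-\xi^*)=\epsilon\alpha^\tau\sin(\xi/\alpha^\tau).$$
An error $o(\alpha^\tau)$ would force $\sin(\xi^*/\alpha_i^\tau)\to0$. By the Riemann–Lebesgue lemma, this happens only for a null set of $\xi^*$. In particular, Theorem 2.2 fails for $C^{1,1}$ data. We do not claim that its threshold $2/(k-2)$ is the best possible.

**Remark 2.3.** The exponent in Theorem 2.1(c) is attained. For $n=1$, $g=(x^2,-x)$, $h=(0,-x)$ and $x^*>0$, the point $x_\alpha$ minimizes
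$$x^4/\alpha+\alpha^{\mu_1-1}x^2+(x-x^*)^2.$$
Thus $x_\alpha\asymp\alpha^{\max\{1/3,\,1-\mu_1\}}$, while $\ell=\infty$ and $\beta=\mu_1$. Taking $\mu_1=0$ shows that the converse in Corollary 2.1(b) needs $\beta>0$.

**Remark 2.4.** Suppose, as in [1], that $g,h$ are only continuous and $F$ is differentiable. The first two conditions in (1.3) give (2.6) with $\ell(p)$ replaced by the constant $L$. The proof of Theorem 2.1 then yields $\gamma\|w\|^2\le L^2\alpha$. So, for almost every $x^*$, the rate $O(\sqrt\alpha)$ of [1] holds without the assumption $L_0\|\omega\|<1$.
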